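\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\LL}{\mathcal L}
\newcommand{\XX}{\mathcal X}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{An Aldous--Hoover representation of pattern-exchangeable arrays on designs closed under products}
\author{Claude}
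\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A design is a countable set $S$ of cells classified by finitely many factors. A random array on $S$ is pattern-exchangeable if the joint law of finitely many entries depends only on which of their cells share which factor levels. Suppose that every finite part of $S\times S$ embeds in $S$. We prove that every Borel-valued pattern-exchangeable array on $S$ has an Aldous--Hoover representation, and we determine when two representations give the same law. Separately DAG-exchangeable arrays are a special case, in which the lattice of factors is distributive. Here every finite lattice occurs, and no homogeneity or amalgamation is assumed. The examples include infinite age--period--cohort tables and the submodel of the Aldous--Hoover model given by any union-closed family of coordinate sets. The proof uses the density Hales--Jewett theorem.
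\end{abstract}

\section{Introduction}

A de Finetti-type theorem derives a latent variable model from a symmetry assumption. Aldous \cite{Ald81} and Hoover \cite{Hoo79} did this for arrays with crossed indices; see \cite[Chapter 7]{Kal05}. Austin and Panchenko \cite{AP14} allowed nested indices. Jung, Lee, Staton and Yang \cite{JLSY21} allowed any combination of crossing and nesting described by a directed acyclic graph (DAG), and Lee \cite{Lee20} formulated a joint version of their notion. In this paper we treat factors that need be neither crossed nor nested, such as the rows, columns and letters of a Latin square.

We recall the result for DAGs. All random elements take values in Borel spaces, and the probability space is extended when necessary. Let $G$ be a finite DAG, and let $\mathcal A_G$ be the family of vertex sets that contain all ancestors of their members. An array on $\N^G$ is \emph{DAG-exchangeable} if its law is invariant under the permutations of $\N^G$ that preserve, in both directions, each relation $\alpha|_C=\beta|_C$ with $C\in\mathcal A_G$.

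\begin{thm}[\cite{JLSY21}]\label{thm:dag}
An array $(X_\alpha:\alpha\in\N^G)$ is DAG-exchangeable if and only if $X_\alpha=f(U_{\alpha|_C}:C\in\mathcal A_G)$ almost surely, for a measurable $f$ and independent uniform random variables $U_\beta$.
\end{thm}

The lattice $\mathcal A_G$ is distributive, and this excludes some familiar random effects models.

\begin{example}\label{ex:intro}
In both models below, all latent variables are independent and uniform.
\begin{itemize}
\item[(a)] \emph{Pairwise effects.} Trade from country $i$ to country $j$ in year $k$ is often modelled with one effect for each pair of indices. The nonparametric form of this model is
\begin{equation}\label{eq:triangle}
X_{ijk}=f(U,\,U^1_{jk},\,U^2_{ik},\,U^3_{ij},\,U_{ijk}),\qquad i,j,k\in\N.
\end{equation}
\item[(b)] \emph{Age, period and cohort.} With effects for the age $a$, the period $p$ and the year of birth $p-a$, one obtains
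\begin{equation}\label{eq:apc}
X_{ap}=f(U,\,U^1_a,\,U^2_p,\,U^3_{p-a},\,U_{ap}),\qquad a,p\in\Z.
\end{equation}
\end{itemize}
\end{example}

No group of permutations of the indices characterizes \eqref{eq:triangle}. A permutation that preserves all these laws preserves the relations ``same $(i,j)$'' and ``same $(i,k)$'', and hence the relation ``same $i$'' that they generate. It therefore permutes the three coordinates separately. So it also preserves the law of $X_{ijk}=U_i$, which is not of the form \eqref{eq:triangle}.

Our starting point is Lee's observation that automorphisms can be too few to express a symmetry, and that one can use local isomorphisms which need not extend to automorphisms \cite[Section 2.1]{Lee20}. There this idea is applied to the finite DAG. We apply it to the index set. In \eqref{eq:triangle} and \eqref{eq:apc}, the law of finitely many entries depends only on which of them share an effect. We show that this property characterizes both models, and that the same holds on every index set whose finite patterns are closed under products.

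The closest earlier results are the following. Crane and Towsner \cite{CT18a} and Ackerman \cite{Ack15} represent laws that are invariant under the partial isomorphisms of an ultrahomogeneous structure with disjoint amalgamation of all orders. In \cite{CT18b} this is extended to suitable systems of equivalence relations, a setting which includes Theorem \ref{thm:dag}. In the terminology of \cite{BJM24}, our arrays are consistent random expansions of a class of finite structures. The class of patterns for \eqref{eq:triangle}, however, fails even ordinary amalgamation (Example \ref{ex:limits}), so it is not the age of an ultrahomogeneous structure. Our theorem can be stated as an extension theorem, and in that form it is an analogue of Kallenberg's theorem that spreadable arrays extend to exchangeable ones \cite{Kal92}. In statistics, the groups of Theorem \ref{thm:dag} are the generalized wreath products of \cite{BPRS83}, as Jung \cite{Jun26} explains. Symmetry as a basis for models of structured data is discussed in \cite{Daw88,McC00}.

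The proof uses the classical Aldous--Hoover theorem, Gowers' box inequality \cite{Gow07}, and the density Hales--Jewett theorem \cite{FK91,Pol12}. These are stated in Appendix \ref{app}. Finding a monochromatic copy of a structure as a line in one of its powers is an idea from the partite construction of Ne\v set\v ril and R\"odl \cite{NR89}. The substitution in Lemma \ref{lem:rotate} was suggested by the insensitive sets in \cite{Pol12}.

\section{Settings and Main Results}

\subsection{Main results}

Let $\N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. For an array $\bX$ and a set $A$ of indices, put $\bX_A=(X_a:a\in A)$.

\begin{defi}
A \textbf{design} is a countable set $S$ with equivalence relations $\sim_1,\dots,\sim_m$ whose intersection is equality. Its elements are \textbf{cells}, the numbers $i\in[m]$ are \textbf{factors}, and the classes of $\sim_i$ are the \textbf{levels} of factor $i$. The \textbf{agreement set} of two cells is
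\[
s\wedge t=\{i\in[m]:s\sim_i t\}.
\]
For $I\subseteq[m]$, we write $s\sim_I t$ if $I\subseteq s\wedge t$, and $[s]_I$ for the $I$-class of $s$.

A map $h$ between designs is a \textbf{homomorphism} if $h(s)\wedge h(t)\supseteq s\wedge t$ for all $s,t$, and an \textbf{embedding} if equality always holds. The \textbf{product} of two designs is defined by $(s,s')\wedge(t,t')=(s\wedge t)\cap(s'\wedge t')$.
\end{defi}

We regard $\N^m$ as the design whose factors are the coordinates. Every design embeds in $\N^m$, by numbering its levels.

\begin{defi}
A design $S$ with at least two cells is \textbf{multiplicative} if every finite subset of $S\times S$ embeds in $S$. An array $\bX=(X_s:s\in S)$ is \textbf{pattern-exchangeable} if
\[
(X_s:s\in F)\eqd(X_{h(s)}:s\in F)
\]
for every finite $F\subseteq S$ and every embedding $h:F\to S$.
\end{defi}

Fix a multiplicative design $S$, and put
\[
\LL=\{s\wedge t:s,t\in S\}.
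\]
This family contains $[m]$ and is closed under intersections, so it is a lattice. A \textbf{uniform field} on an arbitrary design $T$ is a family $\bU$ of independent uniform variables $U_{I,a}$, one for each $I\in\LL$ and each $I$-class $a$ of $T$. We write
\[
U_t=(U_{I,[t]_I}:I\in\LL)\in[0,1]^\LL.
\]
For a measurable $f:[0,1]^\LL\to\XX$, let $\nu^f_T$ be the law of $(f(U_t):t\in T)$. These laws are compatible with embeddings.

\begin{thm}\label{thm:main}
Let $S\subseteq\N^m$ be a multiplicative design, and let $\bX$ be an array on $S$ with values in a Borel space $\XX$. The following are equivalent.
\begin{itemize}
\item[(a)] $\bX$ is pattern-exchangeable.
\item[(b)] There are a measurable $f:[0,1]^\LL\to\XX$ and a uniform field $\bU$ on $S$ such that, almost surely,
\[
X_s=f\big(U_{I,[s]_I}:I\in\LL\big),\qquad s\in S.
\]
\item[(c)] $\bX$ is the restriction of a separately exchangeable array on $\N^m$.
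\end{itemize}
\end{thm}

Call a measurable map $\psi=(\psi_I):[0,1]^\LL\to[0,1]^\LL$ \textbf{triangular} if each $\psi_I$ depends only on $(u_J:J\subseteq I)$ and, for almost every $(u_J:J\subsetneq I)$, preserves Lebesgue measure as a function of $u_I$. The next result is the counterpart of the Hoover--Kallenberg equivalence theorem \cite[Theorem 7.28]{Kal05}.

\begin{thm}\label{thm:unique}
Let $S$ be multiplicative and let $f,f':[0,1]^\LL\to\XX$ be measurable. The following are equivalent.
\begin{itemize}
\item[(a)] $\nu^f_S=\nu^{f'}_S$.
\item[(b)] $f\circ\psi=f'\circ\psi'$ almost everywhere, for some triangular $\psi,\psi'$.
\item[(c)] $\nu^f_T=\nu^{f'}_T$ for every design $T$ with $m$ factors.
\end{itemize}
\end{thm}

Thus two multiplicative designs with the same family $\LL$ have their pattern-exchangeable laws in canonical bijection, even if their finite patterns differ. This applies to the two designs of Example \ref{ex:intro}.

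\begin{cor}\label{cor:factorial}
Let $\mathcal J$ be a family of subsets of $[d]$ that contains $\emptyset$ and $[d]$ and is closed under unions. An array on $\N^d$ has a representation
\[
X_\alpha=f(U_{\alpha|_C}:C\in\mathcal J)
\]
by independent uniform variables if and only if $(X_{\alpha_1},\dots,X_{\alpha_n})\eqd(X_{\beta_1},\dots,X_{\beta_n})$ whenever
\[
\alpha_j|_C=\alpha_k|_C\iff\beta_j|_C=\beta_k|_C\qquad\text{for all }j,k\le n\text{ and }C\in\mathcal J.
\]
\end{cor}

\begin{proof}
Give $S=\N^d$ one factor $\alpha\mapsto\alpha|_C$ for each $C\in\mathcal J$. A bijection $\N^2\to\N$, applied in each coordinate, identifies $S\times S$ with $S$. The agreement sets are the sets $\{C'\in\mathcal J:C'\subseteq C\}$ with $C\in\mathcal J$, and their classes are the fibres of $\alpha\mapsto\alpha|_C$.
\end{proof}

Every finite lattice is isomorphic to such a family $\mathcal J$, by the map $x\mapsto\{y:x\not\le y\}$. Model \eqref{eq:triangle} is one instance. Taking $\mathcal J=\mathcal A_G$ gives Theorem \ref{thm:dag}, because embeddings of finite subsets then extend to automorphisms. Indeed, for each vertex $v$ and each value of $\alpha$ on the ancestors of $v$, an embedding acts on $\alpha(v)$ by a finite partial injection, which we may extend to a permutation.

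\begin{cor}\label{cor:linear}
Let $L_1,\dots,L_m$ be homomorphisms from $\Z^d$ to free abelian groups, with trivial common kernel. Let $\mathcal H$ consist of all intersections of their kernels, including $\Z^d$. An array on $\Z^d$ is pattern-exchangeable for the factors $s\mapsto L_is$ if and only if
\[
X_s=f(U_{s+H}:H\in\mathcal H),
\]
where the variables attached to the cosets are independent and uniform.
\end{cor}

\begin{proof}
On a given finite subset of $\Z^d\times\Z^d$, the map $(s,t)\mapsto s+Kt$ is an embedding when $K$ is large. If $H\in\mathcal H$ and $H\not\subseteq\ker L_i$, then $H\cap\ker L_i$ has smaller rank than $H$. Hence some vector of $H$ avoids all such kernels. So the agreement sets are exactly the sets $\{i:H\subseteq\ker L_i\}$ with $H\in\mathcal H$, and their classes are the cosets of $H$.
\end{proof}

This covers \eqref{eq:apc}. It also covers arrays indexed by the $k$-term arithmetic progressions, with the $k$ terms as factors.

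\begin{example}
Here are two more sources of multiplicative designs.
\begin{itemize}
\item[(a)] \emph{Latin squares.} Let $\Gamma$ be a nontrivial countable group containing a copy of $\Gamma\times\Gamma$, such as the direct sum of infinitely many copies of a finite group. Give $\Gamma^2$ the factors $x$, $y$ and $xy$. The pattern-exchangeable arrays are those of the form $f(U,U^1_x,U^2_y,U^3_{xy},U_{x,y})$.
\item[(b)] \emph{Horn rules.} Impose any set of rules of the form ``if these cells share these levels, then those two cells share that level''. The finite designs obeying the rules are closed under subsets and products. Choose a base cell in each, and form the product of all isomorphism types, with all but finitely many coordinates at the base cell. The finite patterns of this design are exactly those obeying the rules. It is multiplicative unless it is a single cell.
\end{itemize}
\end{example}

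\begin{example}\label{ex:limits}
The following examples clarify the hypothesis.
\begin{itemize}
\item[(a)] \emph{Amalgamation can fail.} In Example \ref{ex:intro}(a), consider two cells with empty agreement set. A third cell can force them to have the same $i$, as $(1,1,2)$ does for $(1,1,1)$ and $(1,2,2)$. Another extension forces them to have the same $j$. The two extensions have no amalgam in the design.
\item[(b)] \emph{Multiplicativity cannot be dropped.} Take a bipartite graph with infinite degrees whose only cycle has length four. Its edges form a design, with the two endpoints as factors. Put independent uniform signs on the edges, conditioned to have product $-1$ on the cycle. This array is pattern-exchangeable. But every separately exchangeable array of signs has $\E[X_{11}X_{12}X_{21}X_{22}]\ge0$.
\item[(c)] \emph{The direct joint analogue is false.} Consider the digraph with an arc $(i,j)\to(j,k)$ for all distinct $i,j,k\in\N$. It contains a copy of its own square, and each arc lies in exactly one directed triangle. Independently for each triangle, put uniform signs with product $1$ on its arcs. The law on a finite set of arcs depends only on the digraph that they form. Suppose that $X_{ee'}=f(U,U_e,U_{e'},U_{\{e,e'\}})$. The four signs with $i\in\{2,3\}$, $j=1$, $k\in\{4,5\}$ are independent, which forces $\E[X_{ee'}\mid U,U_e,U_{e'}]=0$. The product around a triangle then has mean zero, a contradiction.
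\end{itemize}
In view of (c), we never identify levels of different factors. In particular, our results do not include the joint statement of \cite{Lee20}.
\end{example}

\subsection{An auxiliary array associated to a pattern-exchangeable array}

We first find the function $f$ on a small design $\Delta$ whose patterns all occur in $S$. The main work is to show that this $f$ gives the correct law on the other patterns of $S$.

Fix a pattern-exchangeable $\bX$ on $S$. After deleting the factors with only one level, we may assume that $\emptyset\in\LL$. Call a design \textbf{admissible} if all its finite subsets embed in $S$. Admissible designs are closed under subsets, finite products and increasing unions, and their agreement sets lie in $\LL$. By Kolmogorov's theorem, $\bX$ induces an array on each admissible design. We denote all of these by $\bX$. Their laws are compatible with embeddings.

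Put $V=\LL\setminus\{[m]\}$. For $v\in V$, the \textbf{sunflower} $P_v$ is the set $\N$ with $p\wedge q=v$ for all $p\ne q$. It is admissible: if $s\wedge t=v$, then any two cells of $\{s,t\}^n$ have agreement set $v$. For $D\subseteq V$, let
\[
P_D=\prod_{v\in D}P_v,\qquad \Delta=P_V.
\]
In any product of copies of $\N$, we write $*$ for $(1,\dots,1)$. Since $P_v\times P_v\cong P_v$, we have $\Delta\times P_D\cong\Delta$.

\begin{prop}\label{prop:delta}
\leavevmode
\begin{itemize}
\item[(a)] Every Borel-valued pattern-exchangeable array on $\Delta$ has law $\nu^f_\Delta$ for some $f$.
\item[(b)] If $\nu^f_\Delta=\nu^{f'}_\Delta$, then $f\circ\psi=f'\circ\psi'$ almost everywhere for some triangular $\psi,\psi'$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Since $\Delta$ is admissible, (a) implies (b) by Proposition \ref{prop:delta}(b). Next let $\bU$ be a uniform field on $T$ and let $\psi$ be triangular. The variables $U'_{I,[t]_I}=\psi_I(U_t)$ are well defined. Given all $U_{J,a}$ with $|J|<r$, the variables $U'_{I,a}$ with $|I|=r$ are independent and uniform. So $\bU'$ is a uniform field and $\nu_T^{f\circ\psi}=\nu^f_T$. Thus (b) implies (c), which contains (a).
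\end{proof}

From now on, $f$ is a function such that $\bX$ has law $\nu^f_\Delta$ on $\Delta$.

Let $T$ be admissible. The $\XX^T$-valued array $Z_\delta=(X_{(t,\delta)}:t\in T)$ is pattern-exchangeable on $\Delta$. By Proposition \ref{prop:delta}(a), it is represented by a function $f^T=(f_t:t\in T)$. For any design $B$, admissible or not, take a uniform field $\bU$ on $B$ and define the \textbf{auxiliary array} $\bW$ of the pair $(T,B)$ by
\[
W_{t,b}=f_t(U_b),\qquad t\in T,\ b\in B.
\]
By Proposition \ref{prop:delta}(b) and the preceding proof, its law does not depend on the choice of $f^T$.

\begin{lem}\label{lem:W}
\leavevmode
\begin{itemize}
\item[(a)] The laws of the auxiliary arrays are compatible with embeddings $T'\to T$ and $B'\to B$.
\item[(b)] For fixed $b$, we have $(W_{t,b}:t\in T)\eqd\bX_T$. For fixed $t$, the array $(W_{t,b}:b\in B)$ has law $\nu^f_B$.
\item[(c)] For $v\in V$, the auxiliary arrays of $(T\times P_v,B)$ and $(T,P_v\times B)$ satisfy $(W_{(t,p),b})\eqd(W_{t,(p,b)})$.
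\end{itemize}
\end{lem}

\begin{proof}
The restriction of $f^T$ to $T'$ is a valid choice of $f^{T'}$, and uniform fields restrict to uniform fields. This gives (a). Part (b) follows from (a) and the definition of $f^T$.

For (c), take a uniform field on $P_v\times B$. For each $I$ and each $I$-class of $B$, code the countably many variables lying over that class by one uniform variable. This writes $W_{t,(p,b)}$ as $f'_{(t,p)}(U'_b)$, where $\bU'$ is a uniform field on $B$ and $f'$ does not depend on $B$. For $B=\Delta$, this array has the law of $\bX$ on $T\times P_v\times\Delta$, because $P_v\times\Delta\cong\Delta$. So $f'$ is a valid choice of $f^{T\times P_v}$.
\end{proof}

The auxiliary array also has a hierarchical symmetry: the $i$th coordinate of $b$ is nested in the $i$th factor of $t$.

\begin{prop}\label{prop:nested}
Let $T$ be admissible and let $T_0\subseteq T$ be a level of factor $i$. The law of $(W_{t,b}:t\in T,\,b\in\N^m)$ is unchanged if a permutation of $\N$ is applied to $b_i$ in those entries with $t\in T_0$.
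\end{prop}

This symmetry is used to prove the key result.

\begin{prop}\label{prop:key}
For every finite admissible $T$, the auxiliary array of $(T,\N^m)$ has law $\nu^f_{T\times\N^m}$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a). Restricting Proposition \ref{prop:key} to $T\times\{b\}$ and using Lemma \ref{lem:W}(b), we see that $\bX_T$ has law $\nu^f_T$ for every finite $T\subseteq S$. So $\bX$ has law $\nu^f_S$, and Lemma \ref{lem:transfer} gives (b). Extending the uniform field to $\N^m$ gives (c). Finally, an embedding of a finite subset of $\N^m$ into $\N^m$ extends to a tuple of permutations of the coordinates' values, so (c) implies (a).
\end{proof}

\begin{remark}
One might try to use invariant $\sigma$-fields as the latent variables, as in \cite[Section 2.2]{Lee20}. The conditional independence stated in Proposition 2.10 of that paper can fail, however. Let $X_{ij}=\sigma_i\tau_j$ with independent uniform signs. An event in $\sigma(\bX)$ that is invariant under the stabilizer of row $i$ depends only on $\sigma_i$, by the Hewitt--Savage law. It is unchanged by reversing all signs, so it is trivial. The same holds for columns. Yet $X_{11}X_{12}X_{21}X_{22}=1$. Our proofs use no result from \cite{Lee20} or \cite{JLSY21}.
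\end{remark}

\section{Proof of Proposition \ref{prop:delta}}

As a set, $\Delta=\N^V$. For $I\in\LL$, put
\[
C(I)=\{v\in V:I\not\subseteq v\}.
\]
Then $\delta\sim_I\delta'$ if and only if $\delta$ and $\delta'$ coincide on $C(I)$. Also $C(J)\subseteq C(I)$ if and only if $J\subseteq I$. Call a subset of $V$ \textbf{hidden} if it is not of the form $C(I)$. Neither $\emptyset$ nor $V$ is hidden.

For $E\subsetneq V$, put $\lambda(E)=\bigcap_{v\notin E}v\in V$. Directly from the definitions,
\begin{equation}\label{eq:galois}
C(\lambda(E))\subseteq E,\qquad \lambda\big(C(\lambda(E))\big)=\lambda(E).
\end{equation}

A pattern-exchangeable array $\bZ$ on $\Delta$ is separately exchangeable on $\N^V$. By Theorem \ref{thm:AH}, it has a representation
\begin{equation}\label{eq:classical}
Z_\delta=\varphi(\xi_{\delta|_C}:C\subseteq V).
\end{equation}
We must remove the variables with hidden domains.

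\begin{lem}\label{lem:hidden}
Let $C$ be hidden. In any representation \eqref{eq:classical}, the array $\bZ$ is independent of $(\xi_\beta:\beta\in\N^C)$.
\end{lem}

\begin{proof}
Let $A=[n]^V$ and let $g$ be bounded and measurable. For a nonempty family $\EE$ of proper subsets of $V$, let $\GG_\EE$ be generated by the $\xi_\beta$ whose domain is contained in a member of $\EE$. We claim that $\|\E[g(\bZ_A)\mid\GG_\EE]\|_2$ depends on $\EE$ only through the set $\lambda(\EE)=\{\lambda(E):E\in\EE\}$.

For each $v\in V$, choose an injection $\theta_v:[n]\times\N^{\{E\in\EE:v\notin E\}}\to\N$ with $\theta_v(k,*)=k$. For $w\in\N^\EE$, define $\iota_w:A\to\Delta$ by
\[
\iota_w(a)_v=\theta_v\big(a_v,(w_E:v\notin E)\big).
\]
Thus $\iota_*$ is the inclusion. The subarrays $\bZ_{\iota_w(A)}$, together with their arguments in \eqref{eq:classical}, are separately exchangeable in $w$. An argument of $\bZ_A$ occurs for some $w\ne*$ exactly when its domain is contained in a member of $\EE$. Lemma \ref{lem:predict}(b) gives
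\[
\E[g(\bZ_A)\mid\GG_\EE]=\E[g(\bZ_A)\mid\bZ_{\iota_w(A)}:w\ne*].
\]
Moreover,
\[
\iota_w(a)\wedge\iota_{w'}(a')=(a\wedge a')\cap\bigcap_{E:\,w_E\ne w'_E}\lambda(E).
\]
So $(a,w)\mapsto\iota_w(a)$ is an embedding of $A\times\prod_{E\in\EE}P_{\lambda(E)}$. The product over $E$ is isomorphic to $P_{\lambda(\EE)}$ by a map preserving $*$. Pattern exchangeability now proves the claim.

Take $\EE=\{E\subseteq V:E\not\supseteq C\}$ and $\EE'=\EE\cup\{C\}$. Since $C$ is hidden, $C(\lambda(C))$ is a proper subset of $C$. Hence $\lambda(\EE')=\lambda(\EE)$ by \eqref{eq:galois}. The conditional expectations of $g(\bZ_A)$ given $\GG_\EE\subseteq\GG_{\EE'}$ have equal norms, so they are equal. The family $(\xi_\beta:\beta\in\N^C)$ is $\GG_{\EE'}$-measurable and independent of $\GG_\EE$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:delta}]
(a) Regard the values as lying in a Borel subset of $[0,1]$. Fix a hidden set $C$ and a new uniform variable $u$. Let $\bZ^{(n)}$ be obtained from \eqref{eq:classical} by replacing $\xi_\beta$ with $(\lfloor nu\rfloor+\xi_\beta)/n$ for every $\beta\in\N^C$.

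By Lemma \ref{lem:hidden}, the conditional law of a finite part of $\bZ$ is the same for almost all values of its arguments with domain $C$. Any finitely many of the replacements have a joint density, and they are independent of the other arguments. Hence $\bZ^{(n)}\eqd\bZ$.

Let $\bZ^{(\infty)}$ be obtained by replacing all these $\xi_\beta$ with $u$ itself. The argument vectors of $Z^{(n)}_\delta$ and $Z^{(\infty)}_\delta$ are both uniform on a cube and differ by at most $1/n$. By Lusin's theorem, $Z^{(n)}_\delta\to Z^{(\infty)}_\delta$ in probability. So $\bZ^{(\infty)}\eqd\bZ$.

Coding $(\xi_\emptyset,u)$ by a single variable, we get a representation of the law of $\bZ$ that does not use the domain $C$. It uses no nonempty domain that was unused before. Repeat this for each hidden set. The remaining variables $\xi_{\delta|_{C(I)}}$ form a uniform field on $\Delta$.

(b) Couple uniform fields $\bU,\bU'$ on $\Delta$ so that $f(U_\delta)=f'(U'_\delta)$ for all $\delta$, and so that they are conditionally independent given this common array. These conditions determine the joint law, so $(U_\delta,U'_\delta)$ is separately exchangeable on $\N^V$. By Theorem \ref{thm:AH},
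\[
U_{I,[\delta]_I}=\varphi_I(\xi_{\delta|_C}:C\subseteq V),\qquad
U'_{I,[\delta]_I}=\varphi'_I(\xi_{\delta|_C}:C\subseteq V).
\]
Let $\delta'$ coincide with $\delta$ exactly on $C(I)$. The values of $\varphi_I$ at $\delta$ and $\delta'$ are equal, and they are conditionally independent given $(\xi_{\delta|_C}:C\subseteq C(I))$. So we may take $\varphi_I$ to depend only on these arguments.

For $I\ne\emptyset$, apply Lemma \ref{lem:predict}(b) to the i.i.d.\ array $(U_{I,a})_a$, indexed by $\N^{C(I)}$. It shows that $U_{I,[\delta]_I}$ is conditionally uniform given $(\xi_{\delta|_C}:C\subsetneq C(I))$. For $I=\emptyset$ this is trivial. The same holds for $\varphi'_I$. By Fubini's theorem, fixing the hidden arguments at almost any value turns $(\varphi_I)$ and $(\varphi'_I)$ into triangular maps $\psi,\psi'$ with $f\circ\psi=f'\circ\psi'$ almost everywhere.
\end{proof}

\section{Proof of Proposition \ref{prop:nested}}

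When a design $T$ is multiplied by sunflowers, we identify $t$ with $(t,*)$. For $A\subseteq T$ and nonempty $D\subseteq V$, put
\[
A[D]=A\times(P_D\setminus\{*\})\subseteq T\times P_D.
\]
The first lemma says that these copies of $A$ predict $\bX_A$ at least as well as certain other cells, whatever pattern those cells form.

\begin{lem}\label{lem:rotate}
Let $T$ be admissible and $A,B\subseteq T$. Suppose that for each $c\in B$ there is $v(c)\in D$ such that $a\wedge c\subseteq v(c)$ for all $a\in A$. Then
\[
\bX_A\ind\bX_B\mid\bX_{A[D]}.
\]
\end{lem}

\begin{proof}
It suffices to prove, for bounded $g$ and finite $B=\{c_1,\dots,c_k\}$, that
\begin{equation}\label{eq:norm}
\|\E[g(\bX_A)\mid\bX_B]\|_2\le\|\E[g(\bX_A)\mid\bX_{A[D]}]\|_2.
\end{equation}
Indeed, the right side depends only on $g$, $D$ and the design $A$, and the cells of $A[D]$ satisfy the same hypothesis as those of $B$. Applying \eqref{eq:norm} in $T\times P_D$ to the finite subsets of $B\cup A[D]$ shows that conditioning on $\bX_{B\cup A[D]}$ and on $\bX_{A[D]}$ gives equal norms. The conditional expectations are therefore equal.

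Let $T_j$ be the set of sequences in $T$ that are eventually equal to $c_j$, with the product relations. Then $T'=T_1\times\dots\times T_k$ is admissible. For $w\in\N^k$, define an embedding $e_w:T\to T'$ as follows: the $j$th component of $e_w(t)$ has $t$ in position $w_j$ and $c_j$ elsewhere. Permutations of the positions are automorphisms of $T'$. So $(\bX_{e_w(A)},\bX_{e_w(B)})$ is separately exchangeable in $w$.

Since $e_w(c_j)$ does not depend on $w_j$, each cell of $e_*(B)$ belongs to $e_w(B)$ for some $w\ne*$. By Lemma \ref{lem:predict}(a), the left side of \eqref{eq:norm} is at most
\begin{equation}\label{eq:middle}
\|\E[g(\bX_{e_*(A)})\mid\bX_{e_w(A)}:w\ne*]\|_2.
\end{equation}

Define $\pi:\N^k\to P_D$ by letting $\pi(w)_v$ be an injective function of $(w_j:v(c_j)=v)$, with $\pi(*)=*$. Then $\pi(w)\ne*$ for $w\ne*$. For $a,a'\in A$,
\[
e_w(a)\wedge e_{w'}(a')\subseteq\bigcap_{j:\,w_j\ne w'_j}(a\wedge c_j)\subseteq\bigcap_{j:\,w_j\ne w'_j}v(c_j)=\pi(w)\wedge\pi(w').
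\]
So $e_w(a)\mapsto(e_w(a),\pi(w))$ is a well-defined embedding into $T'\times P_D$. Consequently \eqref{eq:middle} is at most $\|\E[g(\bX_{e_*(A)})\mid\bX_{T'[D]}]\|_2$. By Lemma \ref{lem:predict}(a), applied to the array $p\mapsto(\bX_{e_*(A)\times\{p\}},\bX_{T'\times\{p\}})$, this equals the right side of \eqref{eq:norm}.
\end{proof}

In the next lemma, a cell of $B$ may share different factors with different cells of $A$, and these factors together need not lie in any member of $V$.

\begin{lem}\label{lem:separate}
Let $T$ be admissible, $i\in[m]$ and $D=\{v\in V:i\notin v\}$. If $A,B\subseteq T$ share no level of factor $i$, then
\[
\bX_A\ind\bX_B\mid\bX_{T[D]}.
\]
\end{lem}

\begin{proof}
We may assume that $A$ is finite. Put $T'=T\times P_D$ and $B'=B\cup T[D]$. Then $A$ and $B'$ share no level of factor $i$. Let $H$ be a bounded function of $\bX_{B'}$ with $\E[H\mid\bX_{T[D]}]=0$. It suffices to show that $\E[H\mid\bX_A]=0$.

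Consider the pairs $(J,b)$ with $i\in J\in\LL$ and $b$ a $J$-class of $T'$ that meets $A$. List them as $(J_1,b_1),\dots,(J_r,b_r)$ with $|J_1|\ge\dots\ge|J_r|$. Put
\[
D_l=\{v\in V:J_l\not\subseteq v\},\qquad \Pi=P_{D_1}\times\dots\times P_{D_r}.
\]
We work in $T'\times\Pi$. Starting from $A_0=A$, define
\begin{align*}
E_l&=\{(a,\pi)\in A_{l-1}:a\in b_l,\ \pi\wedge*=J_l\},\\
A_l&=(A_{l-1}\setminus E_l)\cup E_l[D_l],
\end{align*}
where $E_l[D_l]$ is formed using the $l$th component of $\Pi$. A new cell $(a,\pi)$ has $\pi\wedge*\subsetneq J_l$. By induction, every $(a,\pi)\in A_l$ has $a\in A$ and $\pi_k=*$ for $k>l$, and it satisfies:
\begin{itemize}
\item[(1)] there is no $k\le l$ with $a\in b_k$ and $\pi\wedge*=J_k$;
\item[(2)] if $\pi_k\ne*$, then $a\in b_k$ and $\pi\wedge*\subsetneq J_k$.
\end{itemize}

We check the hypothesis of Lemma \ref{lem:rotate} for the sets $E_l$ and $B'\cup(A_{l-1}\setminus E_l)$ and the family $D_l$. Let $c=(t,\pi')$ belong to the second set.

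Suppose first that $\pi'\wedge*\not\supseteq J_l$. Then $\pi'$ differs from $*$ in a sunflower $P_v$ with $v\not\supseteq J_l$. Every cell of $E_l$ has coordinate $1$ in that sunflower, so we may take $v(c)=v$.

Suppose next that $\pi'\wedge*\supseteq J_l$. Then $t\notin b_l$. For $c\in B'$, this holds because $i\in J_l$ and $b_l$ meets $A$. For $c\in A_{l-1}\setminus E_l$, property (1) and the ordering of the pairs give $\pi'\wedge*=J_l$, so it holds because $c\notin E_l$. Now let $(a,\pi)\in E_l$. If both $\pi_k\ne*$ and $\pi'_k\ne*$, then (2) gives $a,t\in b_k$ and $J_l\subseteq J_k$, contradicting $t\notin b_l$. Hence $\pi\wedge\pi'=(\pi\wedge*)\cap(\pi'\wedge*)=J_l$, and
\[
(a,\pi)\wedge c=(a\wedge t)\cap J_l.
\]
This set is the same for all $a\in b_l$. It belongs to $\LL$ and is a proper subset of $J_l$, so it can serve as $v(c)\in D_l$.

Lemma \ref{lem:rotate}, applied in $T'\times\prod_{k<l}P_{D_k}$, now yields
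\begin{equation}\label{eq:chain}
\bX_{A_{l-1}}\ind\bX_{B'}\mid\bX_{A_l},\qquad 1\le l\le r.
\end{equation}

By (1), each $(a,\pi)\in A_r$ has $i\notin\pi\wedge*$. Its agreement set with any cell of $T$ is thus contained in $\pi\wedge*\in D$. Lemma \ref{lem:rotate}, applied in $T\times\Pi$, gives $\bX_T\ind\bX_{A_r}\mid\bX_{T[D]}$. Since $B'\subseteq T\cup T[D]$, we get $\E[H\mid\bX_{A_r}]=0$. By \eqref{eq:chain}, the same holds successively for $A_{r-1},\dots,A_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nested}]
Let $D=\{v\in V:i\notin v\}$. Since $\Delta\times P_D\cong\Delta$, we can realize $\bX$ on $T\times\Delta\times P_D$ as $f_t(U_{(\delta,p)})$, where $\bU$ is a uniform field on $\Delta\times P_D$. By Lemma \ref{lem:separate},
\[
\bX_{T_0\times\Delta}\ind\bX_{(T\setminus T_0)\times\Delta}\mid\bX_{(T\times\Delta)[D]}.
\]
A variable $U_{I,a}$ that is used at $p=*$ is also used at some $p\ne*$ exactly when $i\notin I$. By Lemma \ref{lem:predict}(b), applied in the index $p$, the two subarrays are conditionally independent given these variables.

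Define $\tilde f^T$ as follows. For each $I\ni i$, split the argument $u_I$ into two independent uniform variables. Pass the first to the functions $f_t$ with $t\in T_0$, and the second to the others. By the conditional independence, $\tilde f^T$ and $f^T$ give the same law on $\Delta$, so we may use $\tilde f^T$ to define $\bW$. The operation in the proposition then permutes the first copies among themselves and fixes all other variables.
\end{proof}

\section{Proof of Proposition \ref{prop:key}}

We prove, by downward induction on $I\in\LL$, that the proposition holds for designs whose cells all lie in one $I$-class. The case $I=[m]$ is Lemma \ref{lem:W}(b), and the case $I=\emptyset$ is the full statement. Fix $I\in V$, and assume the result for all strictly larger members of $\LL$.

Let $F$ be a finite admissible design that forms one $I$-class. Let $B\subseteq F\times\N^m$ be finite, and let $h:B\to F$ be the projection. Take any embedding $\beta:B\to\N^m$. Consider the cells $c=(t,b)$ of $B$ with $t$ in a given level of factor $i$. On these cells, the functions $b_i$ and $\beta(c)_i$ have the same fibres, so they differ by a permutation of $\N$. Repeated use of Proposition \ref{prop:nested} gives
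\[
\bW_B\eqd(W_{h(c),\beta(c)}:c\in B).
\]
For fixed $t$, the array $(W_{t,\beta(c)}:c\in B)$ has law $\nu^f_B$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\E\,\Phi\big(\chi(W_{h(c),\beta(c)}):c\in B\big)=\E\,\Phi\big(\chi(W_{t,\beta(c)}):c\in B\big)
\end{equation}
for every measurable $\chi:\XX\to[q]$ and every $\Phi:[q]^B\to[0,1]$.

We use the auxiliary array of $(T,\N^m)$ with $T=F^n$, where $n$ will be chosen later. The design $T$ also forms one $I$-class. A \textbf{line} is a map $\ell:F\to F^n$ in which each coordinate is either constant or the identity, and at least one is the identity. Lines are embeddings.

Regard a level of $B$ as a pair $x=(i,[c]_i)$, and call it \textbf{free} if $i\notin I$. To each level that is not free, assign a number $\beta_x\in\N$. To each free level, assign two sets $\Sigma_x,\Sigma'_x\subseteq\N$ of sizes $N$ and $N'\ge N$. Choose all these numbers and sets to be disjoint. Every choice of $\beta_x\in\Sigma_x\cup\Sigma'_x$ at the free levels defines an embedding $\beta:B\to\N^m$ by $\beta(c)_i=\beta_{(i,[c]_i)}$.

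For a set $E$ of free levels, let $\avg_E$ be the uniform average over the choices with $\beta_x\in\Sigma_x$ for $x\in E$ and $\beta_x\in\Sigma'_x$ for the other free levels. For a homomorphism $\kappa:B\to T$, define the random variable
\[
\Psi_E(\kappa)=\avg_E\Phi\big(\chi(W_{\kappa(c),\beta(c)}):c\in B\big).
\]
Write $\Psi$ for $\Psi_E$ when $E$ consists of all free levels, and $\Psi'$ for $\Psi_\emptyset$. We identify $t\in T$ with a constant homomorphism. By Lemma \ref{lem:W}(a), the two sides of \eqref{eq:goal} are $\E\Psi'(\ell\circ h)$ and $\E\Psi'(t)$, for any line $\ell$ and any cell $t$.

We shall find a random line on which $\Psi(\ell\circ h)=\Psi(t)$. To use it, we need two estimates that can be applied to all lines at once.

\begin{lem}\label{lem:lines}
For all lines $\ell,\ell'$ and all $t,t'\in T$,
\[
\E\big(\Psi'(\ell\circ h)-\Psi'(\ell'\circ h)\big)^2\le\frac{4m|B|}{N'},\qquad
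\E\big(\Psi'(t)-\Psi'(t')\big)^2\le\frac{4m|B|}{N'}.
\]
\end{lem}

\begin{proof}
Write $\E[\Psi'(\ell\circ h)\Psi'(\ell'\circ h)]$ as an average over two choices $\beta,\beta'$. Except for a fraction at most $m|B|/N'$ of the pairs, they differ at every free level. Then $\beta(c)\wedge\beta'(c')=(c\wedge c')\cap I$, so $\beta$ and $\beta'$ together embed $\{1,2\}\times B\subseteq P_I\times B$ in $\N^m$. By Lemma \ref{lem:W}(a) and (c),
\[
\big(W_{\ell h(c),\beta(c)},\,W_{\ell'h(c),\beta'(c)}\big)_{c\in B}\eqd
\big(W_{(\ell h(c),1),c},\,W_{(\ell'h(c),2),c}\big)_{c\in B},
\]
where the right side is part of the auxiliary array of $(T\times P_I,B)$.

The map $(s,1)\mapsto(\ell s,1)$, $(s,2)\mapsto(\ell's,2)$ embeds $F\times\{1,2\}\subseteq F\times P_I$ in $T\times P_I$, since cells with different second coordinates have agreement set exactly $I$ on both sides. So the displayed law does not depend on $\ell,\ell'$. Expanding the square proves the first bound. For the second, use the same argument with $F$ replaced by a single cell, embedded at $t$ and at $t'$.
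\end{proof}

The next lemma bounds the error for a whole configuration by quantities attached to single cells.

\begin{lem}\label{lem:certificate}
For each $\eta>0$ there is $N$ with the following property. For all $n$ and all $N'\ge N$, there are random variables $\varepsilon_t\ge0$, $t\in T$, with $\E\varepsilon_t\le\eta^2$, such that almost surely
\[
|\Psi(\kappa)-\Psi'(\kappa)|\le\sum_{c\in B}\varepsilon_{\kappa(c)}\qquad\text{for all homomorphisms }\kappa:B\to T.
\]
\end{lem}

\begin{proof}
As in Lindeberg's method, we pass from $\Psi'$ to $\Psi$ one free level at a time. There are at most $m|B|$ steps. So it suffices to bound $|\Psi_{E\cup\{x\}}(\kappa)-\Psi_E(\kappa)|$ in the stated form, with arbitrarily small $\E\varepsilon_t$, for a fixed set $E$ and a fixed free level $x=(i,B_x)\notin E$.

Let $T_0\subseteq T$ be a level of factor $i$. The intersection of its agreement sets is a member of $\LL$ containing $I\cup\{i\}$. By the induction hypothesis and Lemma \ref{lem:transfer}, there is a uniform field $\zeta$ on $T_0\times\N^m$ such that
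\[
W_{t,b}=f(\zeta_{(t,b)}),\qquad t\in T_0,\ b\in\N^m.
\]
Choose such a field for each $T_0$. We need no information on their joint law, because $\kappa(B_x)$ always lies in a single $T_0$.

\emph{Discretization.} Given $\theta>0$, choose $r$ and a function $\bar f:\Z_r^\LL\to[q]$ such that $\chi(f(u))=\bar f(\lfloor ru\rfloor)$ outside a set of measure at most $\theta$. Here $\Z_r=\{0,\dots,r-1\}$ is the cyclic group. Put $z_{t,b}=\lfloor r\zeta_{(t,b)}\rfloor$. In both averages, replace $\chi(W_{\kappa(c),\beta(c)})$ by $\bar f(z_{\kappa(c),\beta(c)})$ for $c\in B_x$. The total error is at most $\sum_{c\in B}\varepsilon^0_{\kappa(c)}$, where
\[
\varepsilon^0_t=\sum_{c\in B_x}(\avg_E+\avg_{E\cup\{x\}})\,\mathbf 1\big\{\chi(W_{t,\beta(c)})\ne\bar f(z_{t,\beta(c)})\big\}.
\]
We have $\E\varepsilon^0_t\le2|B|\theta$.

\emph{Fourier expansion.} Let $Y$ be the set of pairs $y=(J,[c]_J)$ with $i\in J\in\LL$ and $c\in B_x$. Let $z_y$ be the $J$-coordinate of $z_{\kappa(c),\beta(c)}$, which does not depend on the representative $c$. It depends on $\beta$ only through the free levels in
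\[
K(y)=\{(j,[c]_j):j\in J\setminus I\},
\]
and $x\in K(y)$. The modified summand depends on $\beta_x$ only through $(z_y:y\in Y)$. Expanding it in characters of $\Z_r^Y$, we write it as
\[
\sum_{\gamma\in\Z_r^Y}H_\gamma(\beta)\prod_{y\in Y}\omega^{\gamma_yz_y},
\]
where $\omega$ is a primitive $r$th root of unity, $|H_\gamma|\le1$, and $H_\gamma$ does not depend on $\beta_x$. The term $\gamma=0$ contributes equally to the two averages.

For each $\gamma\ne0$, fix $y_0=(J_0,[c_0]_{J_0})$ in the support of $\gamma$ with $K=K(y_0)$ maximal under inclusion, and put
\[
\phi=\prod_{y:\,K(y)=K}\omega^{\gamma_yz_y}.
\]
This is a function of $\beta|_K$. Each remaining factor of the term, including $H_\gamma$, omits at least one of the variables indexed by $K$. By Lemma \ref{lem:box}, each of the two averages of the term is bounded in absolute value by $\|\phi\|_\square$. The box norm is taken over the product of the sets used by that average at the levels in $K$.

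\emph{Reduction to one cell.} Suppose that $y=(J,[c]_J)$ has $K(y)=K$. Then $c\sim_{J\setminus I}c_0$. Since $T$ forms one $I$-class, it follows that $\kappa(c)\sim_J\kappa(c_0)$. Hence $z_y$ is the $J$-coordinate of $z_{t,\beta(c)}$, where $t=\kappa(c_0)$. Thus $\phi=\phi_{\gamma,t}$ depends on $\kappa$ only through $t$, and the same formula defines $\phi_{\gamma,t}$ for every $t\in T$.

For fixed $t$, distinct pairs $(y,\beta|_K)$ with $K(y)=K$ refer to distinct variables of the field $\zeta$, because the values assigned to distinct levels of $B$ are disjoint. So the values of $\phi_{\gamma,t}$ are independent, with mean zero and modulus one. By Lemma \ref{lem:box}, both of its box norms have expectation at most $(m/N)^{2^{-m}}$ when $N\ge m$.

Let $\varepsilon_t$ be $\varepsilon^0_t$ plus the sum of these two box norms over all $\gamma\ne0$. Then the required inequality holds for every $\kappa$, and
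\[
\E\varepsilon_t\le2|B|\theta+2r^{|Y|}(m/N)^{2^{-m}}.
\]
This bound does not involve $n$ or $N'$. Choose $\theta$ small and then $N$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Fix $\eta>0$ and take $N$ from Lemma \ref{lem:certificate}. Let $\Lambda\subseteq\N^m$ be the set of points $\beta(c)$ that occur in the average $\Psi$. Then $|\Lambda|\le|B|N^m$. Give each $t\in T$ the random colour $(\chi(W_{t,b}):b\in\Lambda)$. There are at most $Q=q^{|B|N^m}$ colours, and $Q$ does not depend on $n$. By Theorem \ref{thm:DHJ}, choose $n$ so that every subset of $F^n$ of density at least $1/(2Q)$ contains the image of a line.

Fix a line $\ell_0$ and a cell $t_0$. By Lemma \ref{lem:lines}, choose $N'$ so large that, with probability at least $1-\eta$,
\[
|\Psi'(\ell\circ h)-\Psi'(\ell_0\circ h)|\le\eta,\qquad |\Psi'(t)-\Psi'(t_0)|\le\eta
\]
for all lines $\ell$ and all cells $t$. Call $t$ good if $\varepsilon_t\le\eta$. Each cell is good with probability at least $1-\eta$. So with probability at least $1-2\eta$, at least half of the cells are good.

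When both events occur, some line $\ell$ consists of good cells of one colour. For any $t$ on this line, $\Psi(\ell\circ h)=\Psi(t)$. Lemma \ref{lem:certificate} then gives
\[
|\Psi'(\ell_0\circ h)-\Psi'(t_0)|\le(2+2|B|)\eta.
\]
This holds with probability at least $1-3\eta$, and both variables lie in $[0,1]$. Hence the two sides of \eqref{eq:goal} differ by at most $(5+2|B|)\eta$. Letting $\eta\to0$ completes the induction.
\end{proof}

\appendix
\section{Supplementary Lemmas}\label{app}

We collect the known results used above. An array on $\N^k$ is separately exchangeable if its law is invariant when a separate permutation of $\N$ is applied in each coordinate.

\begin{thm}[Aldous, Hoover; {\cite[Corollary 7.23]{Kal05}}]\label{thm:AH}
A Borel-valued separately exchangeable array on $\N^k$ can be written almost surely as $Z_w=\varphi(\xi_{w|_C}:C\subseteq[k])$, with $\varphi$ measurable and the variables $\xi_\beta$ independent and uniform.
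\end{thm}

\begin{thm}[Density Hales--Jewett; \cite{FK91,Pol12}]\label{thm:DHJ}
For every nonempty finite set $F$ and every $\rho>0$, there is $n$ such that each subset of $F^n$ with at least $\rho|F|^n$ elements contains the image of a line.
\end{thm}

\begin{lem}[{\cite[Corollary 6.11]{Kal02}}]\label{lem:transfer}
If $X\eqd\varphi(Y)$ for Borel-valued $X,Y$ and measurable $\varphi$, then $X=\varphi(Y')$ almost surely for some $Y'\eqd Y$ on an extension of the probability space.
\end{lem}

Let $\phi$ be a complex function on a product $\Lambda_1\times\dots\times\Lambda_k$ of finite sets, $k\ge1$. Its \textbf{box norm} is defined by
\[
\|\phi\|_\square^{2^k}=\avg_{w^0,w^1}\prod_{\sigma\in\{0,1\}^k}\mathcal C^{|\sigma|}\phi(w_1^{\sigma_1},\dots,w_k^{\sigma_k}),
\]
where $\mathcal C$ is complex conjugation. Call a term of this average nondegenerate if $w^0_j\ne w^1_j$ for all $j$.

\begin{lem}[Box inequality; see \cite{Gow07}]\label{lem:box}
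If $|H_j|\le1$ and $H_j(w)$ does not depend on $w_j$, then
\[
\Big|\avg_w\phi(w)\prod_{j\le k}H_j(w)\Big|\le\|\phi\|_\square.
\]
If $\phi$ is random with $|\phi|\le1$, all $|\Lambda_j|\ge N$, and every nondegenerate term has mean zero, then $\E\|\phi\|_\square\le(k/N)^{2^{-k}}$.
\end{lem}

\begin{proof}
For the first statement, apply the Cauchy--Schwarz inequality once for each $j$, removing $H_j$ and duplicating $w_j$. For the second, the degenerate terms form a fraction at most $k/N$ of the average, and Jensen's inequality applies.
\end{proof}

The last lemma is a form of the conditional independence behind Theorem \ref{thm:AH}. We include a proof.

\begin{lem}\label{lem:predict}
Let $((Y_w,Z_w):w\in\N^k)$ be separately exchangeable, $k\ge1$.
\begin{itemize}
\item[(a)] $Y_*\ind(Z_w:w\ne*)\mid(Y_w:w\ne*)$.
\item[(b)] Suppose also that each $Z_w$ is a list of members of one countable independent family of random variables, and that $Y_w$ is a function of $Z_w$. Let $\GG$ be generated by the members that occur both in $Z_*$ and in some $Z_w$ with $w\ne*$. Then, for bounded $g$,
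\[
\E[g(Y_*)\mid Y_w:w\ne*]=\E[g(Y_*)\mid\GG].
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $0\le g\le1$, and put
\[
R_w=g(Y_w)-\E[g(Y_w)\mid Y_{w'}:w'\ne w].
\]
Restrict $w'$ to a product of infinite sets containing $w$. By exchangeability this does not change the $L^2$ norm of the conditional expectation, so it does not change the conditional expectation. If $w\ne*$, the product can be chosen to omit $*$. Hence $R_w$ is then a function of $(Y_{w'}:w'\ne*)$, and
\[
\E\prod_{w\in\{1,2\}^k}R_w=0.
\]
By exchangeability, every nondegenerate term in a box norm of $R$ has mean zero.

For $j\le k$, let $H_j$ be a function of $((Y_w,Z_w):w\in[n]^k,\,w_j\ne1)$ with $|H_j|\le1$. For $w\in\{n+1,\dots,n+N\}^k$, let $H_j(w)$ be obtained from $H_j$ by replacing the index $1$ in coordinate $l$ with $w_l$, for each $l$. Then $H_j(w)$ does not depend on $w_j$, and
\[
\E\Big[R_w\prod_jH_j(w)\Big]=\E\Big[R_*\prod_jH_j\Big].
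\]
Average over $w$, apply Lemma \ref{lem:box}, and let $N\to\infty$. This shows that the right side is zero. The products $\prod_jH_j$ span a dense subspace of the square-integrable functions of $((Y_w,Z_w):w\ne*)$, which proves (a).

(b) By (a), the left side equals $\E[g(Y_*)\mid Z_w:w\ne*]$. The members of the family that do not occur in $Z_*$ are independent of $Z_*$, so they can be dropped from the conditioning.
\end{proof}

\begin{thebibliography}{BPRS83}

\bibitem[Ack15]{Ack15}
N.~Ackerman. Representations of $\mathrm{Aut}(M)$-invariant measures. arXiv:1509.06170, 2015.

\bibitem[Ald81]{Ald81}
D.~J. Aldous. Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.}, 11:581--598, 1981.

\bibitem[AP14]{AP14}
T.~Austin and D.~Panchenko. A hierarchical version of the de Finetti and Aldous--Hoover representations. \emph{Probab. Theory Related Fields}, 159:809--823, 2014.

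\bibitem[BJM24]{BJM24}
S.~Braunfeld, C.~Jahel, and P.~Marimon. When invariance implies exchangeability (and applications to invariant Keisler measures). arXiv:2408.08370, 2024.

\bibitem[BPRS83]{BPRS83}
R.~A. Bailey, C.~E. Praeger, C.~A. Rowley, and T.~P. Speed. Generalized wreath products of permutation groups. \emph{Proc. London Math. Soc. (3)}, 47:69--82, 1983.

\bibitem[CT18a]{CT18a}
H.~Crane and H.~Towsner. Relatively exchangeable structures. \emph{J. Symb. Log.}, 83:416--442, 2018.

\bibitem[CT18b]{CT18b}
H.~Crane and H.~Towsner. Relative exchangeability with equivalence relations. \emph{Arch. Math. Logic}, 57:533--556, 2018.

\bibitem[Daw88]{Daw88}
A.~P. Dawid. Symmetry models and hypotheses for structured data layouts. \emph{J. Roy. Statist. Soc. Ser. B}, 50:1--34, 1988.

\bibitem[FK91]{FK91}
H.~Furstenberg and Y.~Katznelson. A density version of the Hales--Jewett theorem. \emph{J. Anal. Math.}, 57:64--119, 1991.

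\bibitem[Gow07]{Gow07}
W.~T. Gowers. Hypergraph regularity and the multidimensional Szemer\'edi theorem. \emph{Ann. of Math.}, 166:897--946, 2007.

\bibitem[Hoo79]{Hoo79}
D.~N. Hoover. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, 1979.

\bibitem[JLSY21]{JLSY21}
P.~Jung, J.~Lee, S.~Staton, and H.~Yang. A generalization of hierarchical exchangeability on trees to directed acyclic graphs. \emph{Ann. Henri Lebesgue}, 4:325--368, 2021.

\bibitem[Jun26]{Jun26}
P.~Jung. Remarks on DAG exchangeability and generalized wreath products. arXiv:2609.34067, 2026.

\bibitem[Kal92]{Kal92}
O.~Kallenberg. Symmetries on random arrays and set-indexed processes. \emph{J. Theoret. Probab.}, 5:727--765, 1992.

\bibitem[Kal02]{Kal02}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Second edition, Springer, 2002.

\bibitem[Kal05]{Kal05}
O.~Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

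\bibitem[Lee20]{Lee20}
J.~Lee. A de Finetti-type representation of joint hierarchically exchangeable arrays on DAGs. arXiv:2006.13091, 2020.

\bibitem[McC00]{McC00}
P.~McCullagh. Invariance and factorial models. \emph{J. R. Stat. Soc. Ser. B}, 62:209--256, 2000.

\bibitem[NR89]{NR89}
J.~Ne\v set\v ril and V.~R\"odl. The partite construction and Ramsey set systems. \emph{Discrete Math.}, 75:327--334, 1989.

\bibitem[Pol12]{Pol12}
D.~H.~J. Polymath. A new proof of the density Hales--Jewett theorem. \emph{Ann. of Math.}, 175:1283--1327, 2012.

\end{thebibliography}
\end{document}
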